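# Loss of Time-Averaged Sign Order in the Discrete-Time Altafini Model with Bernoulli Signs on $\mathbb Z$ and $\mathbb Z^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether two opposing camps remain visible in the signs of the opinions after structural unbalance has driven the opinions themselves toward zero. The agents occupy $\mathbb Z^d$ and use fixed, isotropic nearest-neighbor weights. Independently at each time, each arc between neighbors violates a given clustering with probability $p$. It is shown that (1) if $d\le2$, then for every $p\in(0,1)$ and every bounded initial state, the expected sign of each opinion tends to zero along a set of times of density one; (2) if $d\ge3$, $p$ is small, and the initial state is the clustering vector, then the fraction of agents on the wrong side is $O(p)$ at all times. Both results also hold for the Nguyen–Spivak–Shklovskii directed path sum with site signs $\pm1$ on the same lattices. That model therefore has no sign-ordered phase in space-time dimension three, where simulations had indicated one. The Bernoulli signs are the only source of randomness.

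## 1 Introduction

In Altafini's model [1], an agent averages the opinions of its friends and the negated opinions of its enemies. Under repeated joint strong connectivity, the moduli of the opinions agree in the limit [2]. Random signed networks are studied in [3]. For finite networks with this connectivity, Liu, Chen, Başar and Belabbas [4] tied exponential two-clustering to repeated joint structural balance, and exponential convergence to zero to repeated joint unbalance.

Exact balance is fragile, since a few inconsistent arcs suffice to destroy it. Convergence to zero, however, says nothing about which side an agent takes. Does a large, nearly balanced network keep its clustering in the *signs* of its opinions? Does the answer depend on the geometry of the network?

An opinion is a signed sum over directed paths, so these questions have a counterpart in physics. Nguyen, Spivak and Shklovskii [5] proposed in 1985 that such a sum has a predictable sign when negative scatterers are rare enough. The proposal has been debated since [6, 7, 8]. Kim and Huse [7] argued that sign order is unstable when the paths are pinned by disorder. Baldwin, Laumann and Spivak [8] examined the case in which the signs $\pm1$ are the only disorder. They argued against sign order for $d=1$, but reported numerical evidence for it when $d=2$ and $p$ is below about $0.14$. These works are heuristic or numerical. Rigorous results on disorder and localization are available for paths with *positive* weights [9–14].

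The main contribution of this paper is to rule out sign order for pure Bernoulli signs when $d=1,2$. The result covers the Altafini model under the weight assumption of [4], and the recursions simulated in [8].

Three difficulties arise. Path sums can cancel exactly, and there is no density from which to obtain small-ball estimates. The weights are constant, so localization must come from interference alone. Finally, the positive self-weights of the Altafini model prevent one from negating a path sum by negating a layer.

Several ideas are borrowed. Deducing localization from a gap between typical and mean growth goes back to work such as [12, 13]. The iterated stopping argument in the Appendix is adapted from Junk and Lacoin [14]. The rank-one theorem of Section 4.4 is in the spirit of Furstenberg [15]. The result for $d\ge3$ uses the standard second-moment method [9].

Section 2 defines the models, and Section 3 states the results. Section 4 and the Appendix contain the proofs. Section 5 discusses limitations.

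### 1.1 Preliminaries

For $i\in\mathbb Z^d$, $|i|$ is the $\ell^1$ norm and $1_i$ is the indicator vector. Set $\|f\|_\theta=(\sum_i|f_i|^\theta)^{1/\theta}$ for $\theta>0$. The positive constants $c,C$ may change from line to line. The notation $X=O_P(Y)$ means that $X/Y$ is tight. Three classical results will be used.

* **Kolmogorov–Rogozin** [16]. Suppose each of $N$ independent variables gives mass at most $1-c$ to every interval of length $\delta$. Then their sum gives mass at most $C(cN)^{-1/2}$ to every such interval.
* **von Bahr–Esseen** [17]. Martingale differences satisfy $E|\sum X_k|^\alpha\le2\sum E|X_k|^\alpha$ for $1\le\alpha\le2$.
* **Ryll-Nardzewski** [18, Theorem 1.1]. A family indexed by an ordered set is *spreadable* if increasing relabelings preserve its finite-dimensional laws. An infinite spreadable sequence in a Borel space is conditionally i.i.d., given a random directing measure.

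## 2 The Discrete-Time Altafini Model with Random Signs

Fix $0<\beta<1/(2d)$. Let $Q_{ii}=1-2d\beta$, let $Q_{ij}=\beta$ if $|i-j|=1$, and let all other entries of $Q$ vanish. Consider
$$x(t+1)=A(t)x(t)\tag{1}$$
in two versions.

* **Model L (link signs).** $A_{ij}(t)=\sigma_{ij}(t)Q_{ij}$ for $i\ne j$, and $A_{ii}(t)=Q_{ii}$.
* **Model S (site signs).** $A_{ij}(t)=\sigma_i(t)Q_{ij}$.

All signs are independent. Each equals $-1$ with probability $p$ and $1$ otherwise.

Model L is the Altafini model. Its self-weights are positive, its absolute row sums are one, and its nonzero weights are bounded away from zero. Given a clustering $\xi\in\{\pm1\}^{\mathbb Z^d}$, the substitution $x_i\mapsto\xi_ix_i$ turns Model L into a network whose arcs violate $\xi$ with probability $p$. It therefore suffices to treat the clustering $\mathbf 1$.

Model S with $\beta=1/(2d+1)$ is, up to a positive factor, the recursion (16) or (18) of [8].

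In both models, two paths with the same endpoints can have opposite signs. Hence a product of two matrices has expected absolute row sums below one, and $E|x_i(t)|\to0$ exponentially fast for bounded $x(0)$. The quantity of interest is instead
$$\Delta_i(t)=P(x_i(t)>0)-P(x_i(t)<0).$$

## 3 Main Results

### 3.1 Dimensions One and Two

**Theorem 1.** *Suppose that $d\in\{1,2\}$, $0<p<1$, and $x(0)$ is deterministic and bounded. Then, in both models and for every $i$,*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T|\Delta_i(t)|=0 .$$
*Moreover, $P(x_i(t)=0)\to0$, provided that $x(0)\ne0$ in Model L, or $Qx(0)\neq0$ in Model S.*

If $x(0)=\mathbf 1$, then $x(t)$ is a stationary field with finite range of dependence. Spatial frequencies therefore equal probabilities almost surely, which gives the following.

**Corollary 1.** *Suppose that $d\le2$, $0<p<1$ and $x(0)=\mathbf 1$. Then, almost surely, the density of agents with negative opinion tends to $1/2$ along a set of times of density one.*

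### 3.2 Higher Dimensions

**Theorem 2.** *Suppose that $d\ge3$ and $x(0)=\mathbf 1$. There are $p_0,C>0$, depending on $d$ and $\beta$, such that in both models $P(x_i(t)\le0)\le Cp$ for all $p\le p_0$, $i$ and $t$.*

## 4 Analysis

Assume $d\le2$ until the proof of Theorem 2. We may take $p\le1/2$. Indeed, $p$ becomes $1-p$ on conjugating by $\mathrm{diag}((-1)^{|i|})$ in Model L, or on negating $A$ in Model S.

In Model S, write each sign as a product of two independent signs of mean $\sqrt{1-2p}$. Regrouping gives i.i.d. matrices with entries $\sigma_i'Q_{ij}\sigma_j''$. Two factors are left over: an independent sign in front of $x_i(t)$, and the independent initial vector $\sigma'Qx(0)$, on which we condition. It suffices to treat this *split* form with a bounded nonzero initial vector.

In both models a matrix of the sequence, called a *layer*, now has the same law as its transpose. Let $\Phi_k$ denote a product of $k$ independent layers, and let $\varphi_k$ be its row at the origin. Put $w=\min\{\beta,1-2d\beta\}$, and let $\mathbf e$ be the first lattice direction. The letters $f$ and $h$ denote rows and columns, always such that the sums in question converge absolutely.

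### 4.1 Cancellation

The *markers* of a non-loop arc are the one or two signs in its matrix entry. The weight of a path contains all these markers exactly when the path uses the arc.

The function $f\Phi_kh$ is affine in each sign. Freeze all but boundedly many signs, and suppose that the product of the free signs has a coefficient of modulus at least $\delta$. Then the function takes two values at least $2\delta$ apart, each with probability at least $c$. In particular, its modulus is at least $\delta$ with probability at least $c$.

**Lemma 1.** *Uniformly in $f,h,i,j,k$ and $n\ge1$:*

*(a) if $k\ge3$ and $|i-j|\le k$, then $P(|f\Phi_kh|\ge w^k|f_ih_j|)\ge c$;*

*(b) $P\big(\max_{|j-i|\le2n}|(f\Phi_1)_j|<(w/2)^n|f_i|\big)\le e^{-cn}$.*

**Proof:** (a) Join $j$ to $i$ by boundedly many straight runs and at most one loop step, which is neither the first nor the last step. This is the only path containing the first and last arcs of all the runs. Free the markers of those arcs.

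(b) Start from $i_0=i$. Given $i_l$, put $j_l=i_l+\mathbf e$. Suppose that all sites $y\ne i_l$ within distance one of $j_l$ have $|f_y|\le(w/2)|f_{i_l}|$. Then $|(f\Phi_1)_{j_l}|\ge(w/2)|f_{i_l}|$ for all signs, and we stop. Otherwise, let $i_{l+1}$ be a site violating the inequality. Its first coordinate exceeds that of $i_l$.

If $n$ steps are completed, the entries of $f\Phi_1$ at $j_0,j_3,j_6,\dots$ are independent. Each has modulus at least $\beta|f_{i_l}|$ with probability at least $c$. ∎

The next lemma takes the place of a density assumption.

**Lemma 2.** *Given $\rho$ and $\varepsilon>0$, every sufficiently large $k$ admits $\delta>0$ such that*
$$P(|f\Phi_kh|\ge\delta|f_ih_j|)\ge1-\varepsilon\quad\text{for all }f,h\text{ and }|i-j|\le\rho.$$

**Proof:** Normalize $|f_i|=|h_j|=1$. Call a quantity *large* if its modulus has a positive lower bound depending on the numerical parameters, but not on $f,h$. We use two observations.

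*Overlap.* If $f_yh_{y'}$ is large for $N$ pairs with $|y-y'|\le1$, then $f\Phi_3h$ is large except with probability $CN^{-1/2}$. To see this, select $cN$ pairs at mutual distance greater than 20. For each, free the markers used in Lemma 1(a). No path meets markers belonging to two pairs, so the Kolmogorov–Rogozin inequality applies.

*Emission.* Let $\mathbf e'=-\mathbf e$ if $d=1$, and let $\mathbf e'$ be the second lattice direction if $d=2$. Suppose that the solution started from $h$ is large at time $l$ and site $y+l\mathbf e$, for all $l<n$ and all signs. Put
$$y_l=y+l\mathbf e+(n-l)\mathbf e'.$$
Free the markers of the arcs leaving this ray in direction $\mathbf e'$. The value $(\Phi_nh)_{y_l}$ has a large coefficient at the markers of the $l$th arc. It does not depend on the markers of later arcs, which are too far from $y_l$. Revealing the markers in order shows that the set of $l$ with $(\Phi_nh)_{y_l}$ large dominates an i.i.d. selection of density $c$.

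First let $f$ and $h$ be indicator vectors of fixed sites. Split $k=n+3+n'$ and apply emission from both ends, using transposition. Choose $n-n'$ bounded and, if $d=2$, such that the two lines of emitted sites are within distance one. The number of overlapping pairs then tends to infinity in probability. Thus any fixed entry of $\Phi_k$ is large with probability tending to one.

Now let $h$ be arbitrary. Fix $N$, and then a large $n$. Starting at $j$, move from $y$ to $y'\ne y$ whenever
$$|y'-y-n\mathbf e|\le n,\qquad |h_{y'}|>(w^n/2)|h_y| .$$
Each move increases the first coordinate. If $N$ moves are possible, then $h$ has $N$ large entries within bounded distance of $j$. Otherwise the procedure stops at some $y$. The straight path from $y$ then ensures a modulus of at least $(w^n/2)|h_y|$ along the ray, for all signs. Emission gives $N$ large entries at time $n$ with high probability.

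In either case, combine these entries with the point-to-point case through the overlap observation. It follows that any fixed entry of $\Phi_kh$ is large with probability tending to one. The same holds for $f\Phi_k$. One more application of overlap finishes the proof. ∎

### 4.2 Convergence Rate and Localization

Since $\beta^k\le\|\varphi_k\|_\infty\le1$, the number $\gamma=\limsup k^{-1}E\log\|\varphi_k\|_\infty$ lies in $[\log\beta,0]$.

**Lemma 3.** *Let $\varepsilon>0$ and let $k$ be sufficiently large. For all $f$ and $i$, with probability at least $1-\varepsilon$ there is $j$ such that*
$$|j-i|\le\varepsilon k,\qquad|(f\Phi_k)_j|\ge e^{(\gamma-\varepsilon)k}|f_i|.$$
*Moreover, $k^{-1}\log\|\varphi_k\|_\infty\to\gamma$ in probability.*

**Proof:** Take $k_1,\delta$ from Lemma 2 with $\rho=0$ and failure probability $\eta$. Choose $k_2$ such that $\eta k_2\ge k_1+|\log\delta|$ and $E\log\|\varphi_{k_2}\|_\infty\ge(\gamma-\eta)k_2$.

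Proceed in rounds, multiplying on the right by $\Phi_{k_1}\Phi'_{k_2}$. From the current site $i$, aim at a site $j$ maximizing $|\Phi'_{k_2}(i,j)|$, with ties broken uniformly. The proposed displacements are i.i.d. and symmetric. With probability at least $1-\eta$, the new value at $j$ has modulus at least $\delta|\Phi'_{k_2}(i,j)|$ times the current one.

On failure, use instead the site obtained by iterating Lemma 1(b) through the round. Its displacement and logarithmic loss have $L^2$ norms $O(k_2)$. By Cauchy–Schwarz, failures contribute $O(\sqrt\eta\,k_2)$ per round in expectation. For small $\eta$, the law of large numbers and Markov's inequality give the first claim.

The second claim follows from the first, boundedness, and the definition of $\gamma$. ∎

Rare local patterns can beat the rate $\gamma$ at an arbitrarily small polynomial cost. This is proved in the Appendix.

**Proposition 1.** *For every $\alpha>0$ there are $k$, $j$ and $U>1$ such that, for all $f,i$ and either choice of sign,*
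$$P\big(|(f\Phi_k)_{i\pm j}|\ge Ue^{\gamma k}|f_i|\big)\ge2U^{-\alpha}.\tag{2}$$

**Proposition 2.** *Let $(n,m)$ be uniform on the integer points of $[T,2T]^2$. Given $(n,m)$, let $u$ and $v$ be independent copies of $\varphi_n$ and $x(m)$. Then for all fixed $\theta>0$, $\rho$ and $k\ge0$, as $T\to\infty$,*
$$\big\|(u_iv_j)_{|i-j|\le\rho}\big\|_\theta=O_P(|u\Phi_kv|).$$

**Proof:** Take $\theta\le1$. By Lemma 1(b), $v\ne0$ almost surely. Put
$$\lambda=1+|\log w|,\qquad \hat v_i=\max_j|v_j|e^{-\lambda|i-j|},\qquad L_n=\log\|(\varphi_n(i)\hat v_i)_i\|_\theta ,$$
where $\varphi_{n+1}$ is obtained by multiplying $\varphi_n$ by a fresh layer. The function $\log\hat v$ is $\lambda$-Lipschitz.

If each index is bad with probability at most $\varepsilon$, then the bad indices carry at most half of a given total mass, except with probability $2\varepsilon$. Apply this remark to the masses $|\varphi_n(i)\hat v_i|^\theta$. By Lemma 1(b), the increments of $L_n$ have uniformly exponential lower tails; they are also bounded above. By Lemma 3,
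$$E(\gamma k-L_{n+k}+L_n)_+=o(k),\quad\text{uniformly in }n,m.\tag{3}$$

We claim that $L_n=\gamma(n+m)+o(T)$ in probability, uniformly for $n,m\in[T,3T]$. The lower bound is Lemma 3 and its transpose.

For the upper bound, suppose that $|u_iv_j|e^{-\lambda|i-j|}\ge e^{\gamma(n+m)+\delta T}$. Then $|i-j|\le CT$. Let $k$ be the least multiple of $\lceil\varepsilon T\rceil$ exceeding $|i-j|$, where $\varepsilon\ll\delta$. By Lemma 1(a), with conditional probability at least $c$,
$$|u\Phi_kv|\ge e^{\gamma(n+m+k)+\delta T/2}.$$
There are boundedly many possible $k$. For each, $u\Phi_kv$ has the law of $x_0(n+m+k)$, so this event has vanishing probability by Lemma 3. The claim follows.

The variables $(L_{n+T}-L_n)/T$ are uniformly integrable. Telescoping over $n$ therefore gives $E(L_{n+k}-L_n)\to\gamma k$ for fixed $k$. Together with (3), this yields, for every $\delta>0$,
$$\lim_{k\to\infty}\limsup_{T\to\infty}P\big(L_{n+k}-L_n>(\gamma+\delta)k\big)=0.\tag{4}$$

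Apply (2) with $\alpha=\theta$ a total of $2l$ times, alternating the displacements, and let $k$ be the total length. Each entry of $u$ is then multiplied in modulus by at least $U^{2l}e^{\gamma k}$ with probability at least $4^lU^{-2l\theta}$. Given $u$, these events have range of dependence $2k$. If $\|u\hat v\|_\infty/\|u\hat v\|_\theta$ is small enough, depending on $k$, Chebyshev's inequality gives
$$e^{\theta(L_{n+k}-L_n)}\ge\tfrac12\,4^le^{\theta\gamma k}$$
with probability at least $1/2$. Hence (4) implies $\|u\hat v\|_\theta=O_P(\|u\hat v\|_\infty)$.

Let the pair $(i,j)$ attain $\|u\hat v\|_\infty$. If $|i-j|\ge dk$, move $k$ steps from $i$ toward $j$. By Lemma 1(a), this multiplies the maximum by at least $w^ke^{\lambda k}=e^k$ with probability at least $c$. By (4), $|i-j|$ is tight.

Lemma 2 now shows that, for large $k$, $|u\Phi_kv|$ is comparable to $e^{L_n}$ with probability close to one. Also $L_{n+k}-L_n$ is tight, and a fixed shift of $n$ changes its law by $o(1)$. Thus $e^{L_n}=O_P(|uv|)$, and then $e^{L_n}=O_P(|u\Phi_kv|)$ for every fixed $k$. Finally, the norm in the statement is at most $Ce^{L_n}$. ∎

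### 4.3 The Limit System

We now follow one localized contribution through many widely separated times. Fix $\ell\ge3$ such that $\tan(\pi/\ell)\le\beta/(1-2d\beta)$.

Start from any sequence $T\to\infty$. In the array of Proposition 2, consider the entries whose modulus is at least $\eta$ times the $\ell^1$ norm. Pass to a subsequence along which the expected number of pairs of such entries within distance $R$ converges, for all integers $\rho,R$ and rational $\eta>0$. The limit increases with $R$ and is at most $\eta^{-2}$. So, for any prescribed $R_N$, sufficiently large $T_N$ in the subsequence satisfy
$$\lim_{R\to\infty}\limsup_{N\to\infty}P\big(\text{two such entries are at a distance in }(R,R_N]\big)=0.\tag{5}$$

**Windows and cubes.** At stage $N$, a *window* starts at time $m$. It consists of $K_N$ slots of $2N^2$ layers, followed by a further number of layers that is uniform in $\{1,\dots,N^2\}$. Each slot contains a *block* of $\ell$ layers, starting at an independent uniform offset in $\{1,\dots,N^2\}$. Let $D$ be the length of the window, and put $t=m+D+n$ and $Z=x_0(t)$.

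Partition $\mathbb Z^d$ into cubes of side $\Gamma_N$ with a uniformly random offset. Let $Z_{\mathcal C}$ be the contribution to $Z$ of the paths lying in the cube $\mathcal C$ at the end of the window. Let $y$ be the sequence of numbers $Z_{\mathcal C}/\sum_{\mathcal C'}|Z_{\mathcal C'}|$, ordered by modulus. *Tag* one cube $\mathcal C$, with probability equal to the modulus of its term.

The number $K_N$, specified below, depends only on $N$. We choose $\Gamma_N$ next, then $R_N=10\Gamma_N$, and finally $T_N$. Apply Proposition 2 to the whole window, with $\rho=D+N^2$. Because the offset is random, $\Gamma_N$ can be taken so large that the entries within distance $3(D+N^2)$ of a cube boundary have total modulus $o_P(|Z|)$, even after multiplication by any prescribed constant depending on $N$. Boundary contributions are therefore negligible in what follows.

**Arrays.** For a block $q$, let $B_q$ be its matrix and $v_q$ the state entering it. Let $u_q$ be the row that maps the state leaving it to $Z_{\mathcal C}$. For blocks $a<b$, let $G_{ba}$ be the product of the layers strictly between them. For $S=\{q_1<\dots<q_k\}$, let $W_S$ be the array
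$$u_{q_k}(i_k)\,G_{q_kq_{k-1}}(j_k,i_{k-1})\cdots G_{q_2q_1}(j_2,i_1)\,v_{q_1}(j_1),\qquad|i_l-j_l|\le\rho .$$

At each block $q$, choose a pair maximizing $|u_q(i)v_q(j)|$ over $|i-j|\le\ell$. Translate the coordinates at that block so that $j=0$. With $g_q=v_q(0)$, replace $v_q,u_q,G_{ba}$ by
$$v_q/g_q,\qquad g_qu_q/Z_{\mathcal C},\qquad (g_a/g_b)G_{ba}.$$
This divides each $W_S$ by $Z_{\mathcal C}$.

**Lemma 4.** *For fixed $k$ and $\rho\ge\ell$, the centered, normalized arrays $W_S$ are tight in $\ell^1$, uniformly in $S$. The sequence $y$ is tight in $\ell^1$. Its limits almost surely have a nonzero sum and finite $\|y\|_\theta$ for all $\theta>0$.*

**Proof:** Let $\bar W_S$ be the unnormalized array without the restriction to $\mathcal C$. Fix $q\in S$. Let $M(i,j)$ be the largest modulus of an entry whose pair at $q$ is $(i,j)$.

Replace the other blocks of $S$ by fresh products of $k'$ layers, and let $W'$ be the resulting one-block array at $q$. Applying Proposition 2 one replacement at a time gives $\|W'\|_\theta=O_P(|Z|)$. Applying Lemma 2 one block at a time gives $k',\delta$ such that, for each pair,
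$$|W'(i,j)|\ge\delta M(i,j)$$
with conditional probability at least $0.9$.

Hence $\|M\|_\theta=O_P(|Z|)$. An entry of $\bar W_S$ is bounded by the geometric mean of $k$ such maxima, so $\|\bar W_S\|_{k\theta}=O_P(|Z|)$ for every $\theta$. Any two given pairs satisfy the displayed bound together with probability at least $0.8$. Thus (5) holds for $M$ too.

Up to boundary terms, $W_S$ is the part of $\bar W_S$ located in $\mathcal C$. The case $k=1$ gives the claims about $y$, and shows that $|Z|=O_P(|Z_{\mathcal C}|)$.

The $\ell^{1/2}$ bound shows that small entries of $W_S$ have small total mass. Summing the other pairs of $W_S$ against their block matrices gives $W_{\{q\}}$, and summing once more gives $Z_{\mathcal C}$. So the pair chosen at $q$ has $M(i,j)$ comparable to $|Z|$. By (5), all other non-negligible entries in the cube lie at a tight distance from it. ∎

Two *surgeries* at a block $c$ will be used.

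* Surgery I replaces $B_c$ by a fresh product $B$ of a fixed number of layers.
* Surgery II resamples those signs of $B_c$ that are farther than $D$ from the complement of $\mathcal C$. It leaves the contributions of the other cubes unchanged.

For each finite set of blocks, record the normalized data, $y$ and its tagged term, and $\chi=\operatorname{sgn}\Delta_0(t)$. Record also the data after the surgeries, with their own centers. After compactifying the coordinates, the laws lie in a compact metric space.

Choose $K_N$ by Ramsey's theorem so that some $N$ slots have the following property: for each $k\le N$, all their $k$-subsets give the same law up to $1/N$. A subsequential limit is spreadable, and Kolmogorov's theorem extends it to the index set $\mathbb Q$.

**Proposition 3.** *The limit family has the following properties.*

*(a) All arrays $W_S$ are summable, $v_q(0)=1$, and $u_q$ has a nonzero entry within distance $\ell$ of the origin. For $a<c<b$,*
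$$G_{ba}=G_{bc}B_cG_{ca},\quad v_b=G_{ba}B_av_a,\quad u_a=u_bB_bG_{ba},\quad u_aB_av_a=1,$$
*with absolutely convergent sums.*

*(b) Perform Surgery I, possibly prescribing finitely many signs of $B$, and discard the index $c$. On $\{u_cBv_c\ne0\}$, the new family $(u,v,B,G)$, recentered and renormalized, has a law absolutely continuous with respect to that of the old family.*

*(c) Let $\mathbb M$ be the limit law divided by the modulus of the tagged term of $y$. For Surgery II, exchanging the old and new families preserves $\mathbb M$ on $\{u_cBv_c\neq0\}$, where $B$ is the new block.*

**Proof:** Every entry of $u_q$, $v_q$ or $G_{ba}$ is an entry of some $W_S$, divided by values at the chosen pairs. Those values are bounded away from zero in probability. Thus (a) follows from Lemma 4, as do the same formulas with $B$ in place of $B_c$.

Surgery I shifts the later blocks and the end of the window by a fixed amount. Because of the random offsets, their law changes by $O(1/N)$ in total variation. Where the new tagging probability of $\mathcal C$ exceeds $\eta$, the new law is therefore at most $\eta^{-1}$ times the old one, up to $o(1)$. In the limit, that probability is positive when $u_cBv_c\ne0$. Prescribing finitely many signs amounts to conditioning on an event of positive probability. This proves (b).

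Before the limit, $\mathbb M$ is the product law times counting measure on the cubes with $Z_{\mathcal C}\ne0$. Resampling is symmetric under this measure, which gives (c). ∎

### 4.4 The Transfer Matrices Have Rank One

Fix rationals and infinite increasing sequences of rationals in the order
$$a<I<c_0<c<I'<b .$$
For a finitely supported column $h$, put $h_s=G_{sa}h$. For $q>I$, let $\mathcal U_q$ be the space of sequences $(fG_{qs})_{s\in I}$ with $f$ finitely supported. A row will be identified with its sequence. For a sequence of rows $(f_s)$, let $[f,h]_I$ be the upper limit of the averages, over $s\in I$, of
$$\sum_{\rho\ge1}2^{-\rho}\min\Big\{1,\sum_{|i-j|\le\rho}|f_s(i)h_s(j)|\Big\}.$$
This is subadditive in each argument, and so defines a pseudometric in $f$. It is unaffected by the centering and normalization at $s$.

**Lemma 5.** *The following statements hold almost surely.*

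*(i) The kernel $\mathcal N$ of $G_{sa}$ on finitely supported columns is the same for all $s>a$. Likewise, the left kernel of $G_{qs}$ is the same for all $s<q$.*

*(ii) $[f,h]_I=[f,h]_{I'}$ for all finitely supported $h$ and all finitely supported rows $f$ at $b$. For $f\in\mathcal U_q$, $[\varepsilon f,h]_I\to0$ as $\varepsilon\to0$, and $[f,h]_I>0$ if $f\ne0$ and $h\notin\mathcal N$.*

*(iii) For $q,q'>I$, every element of $\mathcal U_q$ is a limit of elements of $\mathcal U_{q'}$, simultaneously for any finite set of columns $h$.*

**Proof:** (i) The kernels increase with $s$ by Proposition 3(a). On vectors supported in a fixed box, their dimensions have the same law. Hence they coincide. The argument for left kernels is the same.

(ii) By Ryll-Nardzewski's theorem, the pairs $(G_{qs},G_{sa})$, $a<s<q$, are conditionally i.i.d. For rational coefficients, the bracket is therefore an integral against their directing measure, whichever sequence of times is used. The inner sums are finite by Proposition 3(a). Dominated convergence and subadditivity give continuity, and extend the formula to all real coefficients. Positivity follows from (i).

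(iii) If $q>q'$, expand through the block $q'$ and use the summability of the four-block arrays.

If $q<q'$, choose $q_0$ between $I$ and $q$, and enumerate the rational elements of $\mathcal U_{q_0}$. Fix $j$ and $\varepsilon$. Label each $q''>q_0$ by the first element within $\varepsilon$ of $(1_j^{\top}G_{q''s})_{s\in I}$. The labels are spreadable, hence conditionally i.i.d. So the label of $q$ recurs at some $q''>q'$. The row at $q$ is then within $2\varepsilon$ of $\mathcal U_{q''}$, which lies in the closure of $\mathcal U_{q'}$. ∎

By Proposition 3(b), Lemma 5 remains true after Surgery I whenever $u_cBv_c\ne0$. Thus a local change that leaves the averages after $c$ unchanged must also leave those before $c$ unchanged. This is a strong constraint.

**Proposition 4.** *Almost surely, $G_{ba}=v_bu_a$ for all $a<b$.*

**Proof:** Let $r\in[1,\infty]$ be the codimension of $\mathcal N$. By Proposition 3(a), it suffices to show that $r=1$. Suppose that $r\ge2$ with positive probability.

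Perform Surgery I with $B=B^+MB^-$, where $M$ is one layer. Put $u^*=u_cB^+$ and $v^*=B^-v_c$. A *pattern* is an assignment of the signs of $M$ within distance 10 of the origin. If $B^\pm$ are long enough, Lemma 2 shows that the following event has conditional probability at least $1/2$: for every pattern, $u^*Mv^*\ne0$, and the entries of $u^*$, $u^*M$, $v^*$, $Mv^*$ within distance 10 of the origin are all nonzero.

Work on this event, with $r\ge2$, and fix a pattern. Let $\mathcal U$ be the space $\mathcal U_b$ of the new family, and put
$$f^*=fG_{bc}B^+,\qquad h^*=B^-G_{ca}h,\qquad U(j)=(1_j^{\top}B^-G_{cs})_{s\in I}.$$
Apply Lemma 5(iii) before and after the surgery, passing through $\mathcal U_{c_0}$. It shows that each $U(j)$ lies in the closure of $\mathcal U$.

Suppose that a change of pattern adds a matrix $H$ to $M$, with $Hh^*=0$. Then $f_s$ and $h_s$ are unchanged for $s\in I'$. Lemma 5(ii) for the two patterns gives
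$$\Big[f+\sum_j(f^*H)_jU(j),\,h\Big]_I=[f,h]_I\qquad(f\in\mathcal U).\tag{6}$$

*Rank-one changes.* Let $H=\xi\zeta$, with a column $\xi$ and a row $\zeta$ such that $u^*\xi\ne0$ and $\zeta v^*\ne0$. Take $h\notin\mathcal N$ with $\zeta h^*=0$, which is possible since $r\ge2$. Put
$$\lambda(f)=f^*\xi,\qquad U=\sum_j\zeta_jU(j).$$
By Proposition 3(a), $\lambda\ne0$ and $U\ne0$, so $[U,h]_I>0$. By (6), the map $f\mapsto f+\lambda(f)U$ is an isometry. Hence $\lambda$ is continuous, and both $\lambda$ and the isometry extend to the closure of $\mathcal U$.

Applying the isometry to multiples of $U$ gives $|1+\lambda(U)|=1$. If $\lambda(U)=0$, iteration gives
$$[f/n+\lambda(f)U,h]_I=[f/n,h]_I\to0,$$
which forces $\lambda=0$. Therefore
$$\lambda(U)=-2.\tag{7}$$

*Model L.* Choose $h\notin\mathcal N$ with $h^*_0=0$. Flipping the arc from $0$ to $\mathbf e$, or the arc from $0$ to $-\mathbf e$, is a rank-one change with $U=U(0)$. Each has $\lambda(U)=-2$. Flipping both therefore gives an isometry that multiplies $U$ by $-3$, which is impossible.

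*Model S, $r>9$.* Let $J$ be the set of at most nine sites within distance one of $\pm\mathbf e$. Choose $h\notin\mathcal N$ with $h^*=0$ on $J$. The linear isometries of the finite-dimensional space spanned by $U(j)$, $j\in J$, form a compact group. They therefore preserve an inner product.

By (7), flipping $\sigma''_j$ acts as the orthogonal reflection along $U(j)$. Flipping $\sigma'_{\pm\mathbf e}$ acts as the reflection along $U^\pm=\sum_jM_{\pm\mathbf e,j}U(j)$.

Flipping two signs of the same kind acts as $\mathrm{Id}-2\Pi_1-2\Pi_2$, where $\Pi_1,\Pi_2$ are the projections on the two lines. This map is an isometry by (6), so the lines are orthogonal. Thus the $U(j)$ are pairwise orthogonal, and $U^+\perp U^-$. But the origin is the only site within distance one of both $\mathbf e$ and $-\mathbf e$, so
$$\langle U^+,U^-\rangle=\pm\beta^2\|U(0)\|^2\ne0,$$
a contradiction.

*Model S, $2\le r\le9$.* By Lemma 5(i), the bilinear form $f^*Mh^*$ has the same left and right kernels for all patterns. It therefore has a nonzero determinant on fixed $r$-dimensional quotient spaces.

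Flip $\sigma_j''$ for some $|j|\le5$. This adds $\lambda(f)h_j^*$ to the form. The determinant is multiplied by $1+\lambda(f^\circ)$, where $f^\circ$ represents the functional $h\mapsto h_j^*$.

Take $f^{(n)}\to U(j)$ as in Lemma 5(iii), for columns spanning the quotient. The form equals $f_sB_sh_s$ for every $s\in I$, so $f^{(n)}\to f^\circ$ in the quotient. Hence $\lambda(f^\circ)=-2$ by (7).

Every such flip thus negates the determinant. As a function of $r+1$ of these signs, the determinant is a nonzero multiple of their product. This is impossible for a polynomial of degree at most $r$. ∎

### 4.5 Proofs of Main Results

**Proof of Theorem 1:** The claim about zeros follows from Lemma 2. For the main claim, take $i=0$ and work in the limit system.

Let $\nu_q$ be the conditional law of the factor $R=u_qBv_q$ by which Surgery II multiplies $Z_{\mathcal C}$. Let $\nu$ be the limit of the averages of the spreadable sequence $(\nu_q)$.

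*The factor can be negative.* In Model S, negate all the signs $\sigma'$ of one layer. In Model L, the value of $u_qBv_q$ with the signs replaced by numbers in $[-1,1]$ is an average of its actual values. Setting all these numbers to zero gives a positive multiple of $u_qv_q$. Alternatively, tile the lattice by dominoes, and let each layer act on each domino as a scaled rotation through $\pi/\ell$. This is possible by the choice of $\ell$, and it gives a negative multiple of $u_qv_q$.

If $u_qv_q\ne0$, one of these two averages is negative. If $u_qv_q=0$, the function has mean zero under fair signs, and it takes the value $1$. In either case it takes a negative value. By summability, it is continuous in the signs. Hence $\nu_q(R<0)>0$, and so $\nu(R<0)>0$ almost surely.

*Reversibility.* Let $z\in[-\infty,\infty]\setminus\{0\}$ be the tagged term of $y$ divided by the total modulus of the other terms. Let $O$ consist of $\chi$ and, when $z$ is finite, the other terms normalized in $\ell^1$.

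Surgery II does not change $O$. By Proposition 4, it multiplies the array at every other block by the scalar $R$. When $R\ne0$, it therefore leaves the other $\nu_q$, and hence $\nu$, unchanged. By spreadability, $R$ has law $\nu$ given $(z,O,\nu)$.

Disintegrate $\mathbb M$ over $(O,\nu)$, and let $\pi$ be the resulting measure in $z$. By Proposition 3(c),
$$\pi(dz)\,\nu(dR)\,1_{R\ne0}\ \text{ is invariant under }\ (z,R)\mapsto(zR,1/R).\tag{8}$$
Moreover, $\int\min\{1,|z|^\theta\}\,d\pi<\infty$ for all $\theta>0$. Indeed, $\mathbb M$ counts the terms of $y$, so this integral is bounded on any set where the terms of $O$ have bounded $\ell^\theta$ norm.

*The measure $\pi$ is symmetric.* At infinity, (8) and $\nu(R<0)>0$ give $\pi\{\infty\}=\pi\{-\infty\}$. If $\nu$ is carried by $\{-1,0,1\}$, the same argument gives symmetry everywhere.

Otherwise, condition $\nu$ on a range $1/K\le|R|\le K$ in which $X=-\log|R|$ is not almost surely zero. Put $F(x)=\pi\{e^x\le|z|<\infty\}$. Then $F$ is nonincreasing, and
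$$F(x)=EF(x+X),\qquad F(\infty)=0,\qquad F(x)\le C_\theta(1+e^{-\theta x}).$$
Let $S_n$ be a random walk with steps distributed as $X$.

* If $EX>0$, then $S_n\to\infty$ and $Ee^{-\theta S_n}\to0$ for small $\theta$. Hence $F(x)=EF(x+S_n)\to0$.
* If $EX\le0$, then $\liminf S_n=-\infty$. The nonnegative martingale $F(x+S_n)$ therefore converges to $F(-\infty)$. Fatou's lemma gives $F(-\infty)\le F(x)$, so $F$ is constant.

In both cases $F=0$. Thus $\pi$ is carried by $\pm\infty$, and it is again symmetric.

*Conclusion.* Negating the tagged term preserves its joint law with $\chi$ and the other terms. Every nonzero term can be tagged. Hence, given $\chi$ and the moduli, and with ties ordered at random, the signs of the terms of $y$ are independent and fair. Their sum is almost surely nonzero by Lemma 4. Consequently
$$E|\Delta_0(t)|=E[\chi\operatorname{sgn}Z]\to0$$
along the subsequence.

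The law of $t$ is within $o(1)$ of that of $n+m$, and the initial sequence of values of $T$ was arbitrary. So the average of $|\Delta_0(t)|$ over $[5T/2,7T/2]$ tends to zero. Covering the time axis by such intervals, with geometrically growing $T$, proves the theorem. ∎

**Proof of Theorem 2:** Use the original matrices, whose rows are independent, and let $p\le1/4$. Let $\mu$ be the row sum of $EA$, so that $Ex_i(t)=\mu^t$.

Let $H$ be the total number of meetings of two independent walks with kernel $EA/\mu$, both started at $i$. Expanding over pairs of paths gives
$$\mu^{-2t}Ex_i(t)^2\le E(1-2p)^{-2H}.$$
For $d\ge3$, $H$ is geometric, with a return probability bounded away from one uniformly in $p$. The right side is thus $1+O(p)$ for small $p$. Chebyshev's inequality completes the proof. ∎

## 5 Discussions

Theorem 1 gives convergence along times of density one. This excludes a nonzero limit of the order parameter of [5, 8], but convergence along all times is not proved here.

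The proof uses compactness and gives no estimate of the time needed to lose sign order. It is compatible with simulations that look ordered for a very long time, a possibility raised in [8].

The theorems concern the infinite lattice, with signs redrawn at every step. Signs fixed in time, and scatterers of unequal moduli, are not covered.

## 6 Conclusion

For the lattice models considered here, the moduli of the opinions decay in every dimension, while the fate of their signs depends on the dimension. Three or more dimensions preserve a clustering under a small density of inconsistent arcs. In one or two dimensions, every density $p\in(0,1)$ erases it at almost all large times.

## Appendix

**Proof of Proposition 1:** Multiply every layer by $e^{-\gamma}$. Write $\Psi_n=A_1\cdots A_n$ for the resulting products, and $\psi_n$ for their rows at the origin. Put
$$m_\alpha(n)=E\|\psi_n\|_\alpha^\alpha,\qquad S_\alpha(K)=\sum_{n\le K}m_\alpha(n),\qquad\Lambda(\alpha)=\limsup_n\frac1n\log E\|\psi_n\|_\infty^\alpha .$$
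The function $\Lambda$ is finite, convex and nonnegative, and $\Lambda(0)=0$. Its zero set is therefore a closed interval with endpoints $0$ and $\alpha_0\le\infty$.

Lemma 2 supplies $k_0,c_0$ such that
$$P(|f\Psi_{k_0}h|\ge c_0|f_ih_i|)\ge1/2\quad\text{for all }f,h,i.\tag{9}$$

Suppose that $\Lambda(\alpha)>0$. Pigeonholing over sites and dyadic levels gives $n,j,U_0$ for which $U_0^\alpha P(|\psi_n(j)|\ge U_0)$ is arbitrarily large. Then (9) and reflection symmetry give (2), with $k=k_0+n$ and $U=c_0U_0$. It remains to show that $\alpha_0=0$. Suppose that $\alpha_0>0$.

*Step 1: if $\alpha_0<\infty$, then with $b=2(d+1)/\alpha_0$,*
$$S_\alpha(K)\le K^{b(\alpha_0-\alpha)+o(1)}\qquad(\alpha_0/2\le\alpha<\alpha_0).\tag{10}$$

Let $M=\sup_n\|\psi_n\|_\infty$. We first claim that
$$P(M>U)\le2(c_0U)^{-\alpha_0}.\tag{11}$$
If this fails, the reverse strict inequality holds with the supremum restricted to $n\le n_0$, for some $n_0$. Proceed in rounds. From the current site $i$, reserve $k_0$ layers for (9). Then run the row started at $i$ through at most $n_0$ further layers, stopping when one of its entries exceeds $U$ in modulus.

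A round multiplies the current value by at least $c_0U$ with probability at least $(1+\delta)(c_0U)^{-\alpha_0}$, for some $\delta>0$. Rounds have bounded length and end at stopping times. Iterating gives $\Lambda(\alpha_0)>0$, a contradiction. This proves (11).

Fix $\alpha'>\alpha_0$ and put $U=K^a$, with $a>b$. Let $\tau$ be the first time that $\|\psi_n\|_\infty>U$. Let $X_n$ be the sum of $|\psi_n(i)|^{\alpha'}$ over the entries of modulus at least $K^{-b}$.

Since (2) holds for $\alpha'$, iterating it lifts each such entry above $U$ within $L=O(\log K)$ layers, with probability at least $c(|\psi_n(i)|/U)^{\alpha'}$. These attempts split into $O(L^d)$ independent families. Hence, on $\{n<\tau\}$,
$$P(\tau\le n+L\mid A_1,\dots,A_n)\ge c\min\{1,L^{-d}U^{-\alpha'}X_n\}.$$
Also $\sum_nP(n<\tau\le n+L)\le LP(M>U)$. On $\{M\le UK^{-b}\}$, we have $\tau=\infty$ and $X_n\le U^{\alpha'}$ for $n\le K$ and large $K$. Therefore
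$$\sum_{n\le K}E[X_n;\,M\le UK^{-b}]\le CL^{d+1}U^{\alpha'-\alpha_0}.$$
Entries below $K^{-b}$ contribute $O(1)$ to $S_\alpha(K)$. Using (11) on the complementary event gives
$$S_\alpha(K)\le C+CK^{b(\alpha'-\alpha)}L^{d+1}U^{\alpha'-\alpha_0}+CK^{d+1}(UK^{-b})^{\alpha-\alpha_0}.$$
Choose $a$ so that the last term is bounded, and let $\alpha'\downarrow\alpha_0$. This proves (10).

Consequently, no bound $S_\alpha(K)\ge c_\alpha K^\delta$ with a fixed $\delta>0$ can hold for all $\alpha$ just below a finite $\alpha_0$.

*Step 2: $\alpha_0>2$.* From now on use the unsplit layers. Their rows are independent, and they give the same law of $(|\psi_n(j)|)_j$.

For $\alpha\le1$, $m_\alpha$ is submultiplicative and $\Lambda(\alpha)\ge0$, so $m_\alpha(n)\ge1$. Step 1 gives $\alpha_0>1$. Hence the nonnegative symmetric matrix $\bar A=EA_1$ has row sum $\mu\le1$.

Put $g_n(j)=E\psi_n(j)^2$ and $V_l(j)=E[((A_1-\bar A)\bar A^l)_{0j}^2]$. Orthogonality of martingale increments gives the renewal equation
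$$g_n(j)=(\bar A^n)_{0j}^2+\sum_{k<n}(g_k*V_{n-k-1})(j).\tag{12}$$
Let $|V|=\sum_{l,j}V_l(j)$. If $|V|>1$, then (12) implies $\Lambda(2)>0$.

Suppose that $\mu=1$. Since $d\le2$, half the mass of a row of $\bar A^n$ lies on $O(n+1)$ sites. Thus $\sum_jV_l(j)\ge c/(l+1)$, so $|V|=\infty$ and $\alpha_0<2$. But Jensen's inequality gives $m_\alpha(n)\ge cn^{1-\alpha}$, so $S_\alpha(K)\ge cK^{2-\alpha}$ for $1\le\alpha<2$. This contradicts Step 1. Hence $\mu<1$.

Now expand
$$\Psi_n=\bar A^n+\sum_{k<n}\bar A^k(A_{k+1}-\bar A)A_{k+2}\cdots A_n,$$
and split each term according to the rows of $A_{k+1}$. In order of decreasing $k$, the pieces are martingale differences. For $1\le\alpha\le2$, the von Bahr–Esseen inequality gives
$$\sup_{\|f\|_\alpha=1}E\|f\Psi_n\|_\alpha^\alpha\le C\mu^{\alpha n}+C\sum_{k<n}\mu^{\alpha k}m_\alpha(n-k-1).$$
The left side is submultiplicative and at least $m_\alpha(n)$, so it is at least one. Summing over $n$ gives $S_\alpha(K)\ge cK$. By Step 1, $\alpha_0>2$.

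*Step 3: $\alpha_0\ge4$.* We now know that $|V|\le1$ and $S_2(K)\ge cK$. Both $V_l$ and the first term of (12) are symmetric in space, have exponentially decaying mass, and have supports whose radii grow linearly. Iterating (12) therefore gives
$$\sum_{n\le K}\sum_j|j|^2g_n(j)\le CK^2 .$$
So $g$ has mass at least $cK$ on $\{n\le K,\ |j|\le C\sqrt K\}$, a set of $O(K^2)$ points. For $\alpha\ge2$, Jensen's inequality gives $S_\alpha(K)\ge cK^{2-\alpha/2}$. By Step 1, $\alpha_0\ge4$.

Cauchy–Schwarz on the same set, after removing any finite part, also gives
$$\sum_{n,j}g_n(j)^2=\infty.\tag{13}$$

*Step 4: $\Lambda(4)>0$.* Since $p\le1/2$, every product of path weights has nonnegative expectation.

Let $\eta_{k,i}$ be the product of the centered signs of the two entries $A_{k+1}(i\pm\mathbf e,i)$. The spaces of functions $Y\eta_{k,i}$, with $Y$ depending on $A_1,\dots,A_k$, are mutually orthogonal. The projection of $\psi_n(j)^2$ on one of them is
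$$\psi_k(i+\mathbf e)\,\psi_k(i-\mathbf e)\,\eta_{k,i}$$
times a deterministic factor. Keeping only the pairs of paths that next visit $i$ shows that this factor is at least $c\,g_{n-k-1}(j-i)$. Keeping only the paths that come from $i$ similarly gives
$$E[\psi_k(i+\mathbf e)^2\psi_k(i-\mathbf e)^2]\ge cE\psi_{k-1}(i)^4 .$$
Bessel's inequality now yields
$$m_4(n)\ge c\sum_{k=1}^{n-1}m_4(k-1)\sum_jg_{n-k-1}(j)^2 .$$
By (13), the kernel of this renewal inequality has infinite mass, so $m_4$ grows exponentially. Thus $\Lambda(4)>0$, which contradicts Step 3. Hence $\alpha_0=0$. ∎
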